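\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic,algorithm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Nb}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gain}{gain}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact Carath\'eodory Reduction over Symmetric Cones\\ by Simultaneous Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a solution of $m$ linear equations in an $n$-dimensional symmetric cone, we compute an exact solution on a face of dimension at most $m$ in an expected $m^{1/2+o(1)}\log n$ parallel rounds of linear algebra. The classical procedure can take $\Omega(m)$ rounds. We work over the real numbers and treat spectral decompositions as exact operations.
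\end{abstract}

\section{Introduction}

Let $V$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, and let $\K$ be its cone of squares. The projection and rescaling algorithm of Pe\~na and Soheili \cite{PS} searches a subspace of $V$ for an interior point of $\K$. Its basic procedure stops sooner when its iterates have small support. Gutman \cite{Gutman} exploits this for $\K=\R^n_+$, using an implementation of Carath\'eodory's theorem adapted from \cite{BS}, and asks for a counterpart over semidefinite and general symmetric cones.

For $x\in\K$, let $V(x)$ be the span of the smallest face of $\K$ containing $x$, and let $N(x)=\dim V(x)$. Given $x\in\K$ and a linear map $A:V\to\R^m$, the general Carath\'eodory problem is
\begin{equation}\label{eq.main}
\text{Find } x^+\in\K \text{ such that } Ax^+=Ax \text{ and } N(x^+)\le m.
\end{equation}
For the orthant, $N(x)$ counts nonzero entries. For real symmetric blocks of ranks $a_j$, it equals $\sum_j a_j(a_j+1)/2$, so \eqref{eq.main} is the bound of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}. See \cite{Fay} for Jordan algebras.

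The classical solution of \eqref{eq.main} repeats a \emph{pivot}: choose a nonzero $h\in V(x)\cap\ker A$ and move along $h$ or $-h$ until the rank drops. Each pivot needs the face produced by the previous one. On a product of $m$ three-dimensional second-order cones, a pivot typically lowers $N(x)$ by at most two, so $\Omega(m)$ consecutive pivots are used.

We show that many pivots can be made at once, with no error and no dependence on condition numbers. A \emph{round} consists of polynomially many independent exact operations on real data. These are matrix sums, products and pseudoinverses, spectral decompositions, comparisons, random draws, and scalar square roots, exponentials and logarithms. One pivot takes $O(1)$ rounds. We assume that $V$ is given as a product of simple algebras in standard form, and write $r_{\max}$ for the largest rank of a factor. Our results are as follows.
\begin{enumerate}
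\item For every symmetric cone, \eqref{eq.main} can be solved in an expected
\[
\min\{\sqrt m,\sqrt{r\,r_{\max}}\}\;m^{o(1)}\log n
\]
rounds. For $q$ second-order cones of any dimensions, the first factor is $O(\sqrt{\min\{m,q\}})$.
\item For $0<\delta\le1$, an exact solution with $N(x^+)\le(1+\delta)m$ can be found in an expected $r_{\max}\delta^{-1}m^{o(1)}\log n$ rounds.
\item If the factors have bounded dimension, then $m^{o(1)}$ can be replaced by a power of $\log m$. The expected total work is then $\tilde O(nm+m^\omega)$, where $\omega$ is any exponent at which matrices can be multiplied.
\end{enumerate}

Earlier work, mostly on the orthant, improves the classical procedure in other ways. Grouping \cite{LL,MJF} reduces the problem to logarithmically many instances with $O(m)$ variables, each solved by consecutive pivots. Beling and Megiddo \cite{BM} lower the arithmetic cost, and Dadush et al.\ \cite{DKNOV} control the bit size. Both keep the pivots in sequence. Cosentino, Oberhauser and Abate \cite{COA} search for the support at random, with no comparable worst-case bound. Karger and Koller \cite{KK} give a parallel algorithm for a related problem on sample spaces, in which the equations hold approximately. We know of no published procedure that solves \eqref{eq.main} exactly in $o(m)$ rounds on products of second-order cones.

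The obstacle is that a pivot may bring many factors arbitrarily close to their boundaries. Any interference from a second pivot can then destroy feasibility. We draw independent random directions and record the factors on which each one is large. We then project each direction so that it vanishes \emph{exactly} on the factors recorded for all the others. By independence, the expected change in a direction is bounded in terms of the number of equations imposed, however ill conditioned they are. Random signs and a regularized least squares correction protect the remaining factors.

The result is an exact form of partial coloring. Lovett and Meka \cite{LM} make many constraints nearly tight by a random walk, and Rothvoss \cite{Rothvoss} makes them tight by solving a convex program. Our procedure makes fewer constraints tight, but does so exactly and in logarithmically many rounds.

Section 2 develops the simultaneous pivot. Section 3 derives the three results and a limited support basic procedure. Section 4 discusses what remains open.

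\section{Simultaneous Representation Reduction}

We state the core result for a product of normed spaces. For a matrix or linear map, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $*$ denotes the adjoint. We write $P_F$ for the orthogonal projection onto a subspace $F$.

Let $V_1,\dots,V_q$ have dimensions $d_j$ and norms $\|\cdot\|_j$, each of which can be evaluated in $O(1)$ rounds. Suppose we have linear maps $H_j$ from $V_j$ to the real $\kappa_j\times\rho_j$ matrices, where $\rho_j\le\kappa_j\le d_j$, such that
\begin{equation}\label{eq.norms}
\tfrac12\|H_j(z)\|\le\|z\|_j\le\|H_j(z)\|\qquad(z\in V_j).
\end{equation}
For each $j$, assume that either $\rho_j=1$ or every $H_j(z)$ is symmetric. For $h=(h_1,\dots,h_q)$, abbreviate $\|h\|_j=\|h_j\|_j$ and $H_j(h)=H_j(h_j)$. Define
\[
\gain(h)=\sum_{j:\ \|h\|_j=1}\kappa_j.
\]
Finally, put $N=\sum_jd_j$, $\kappa=\max_j\kappa_j$, $\rho=\max_j\rho_j$, and
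\[
\ell=\lceil3000\ln(2N)\rceil,\qquad
\Psi=\exp\left(33\sqrt{\ln\ell\cdot\ln(\ell\kappa)}\right).
\]

We use three probabilistic facts. In them, the $\xi_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \cite[Theorem 1.1]{Tropp}. Let $X_i$ be independent positive semidefinite matrices of order $a$, with $\|X_i\|\le b$ and $\|\sum\E X_i\|\le\mu$. Then $\Pr[\|\sum X_i\|\ge t]\le a(e\mu/t)^{t/b}$ for $t\ge\mu$.
\item[(F2)] \cite[Theorem 1.5]{Tropp}. Let $B_i$ be fixed $a\times b$ matrices with $\|\sum B_i^TB_i\|\le\sigma^2$ and $\|\sum B_iB_i^T\|\le\sigma^2$. Then $\Pr[\|\sum\xi_iB_i\|>t]\le(a+b)e^{-t^2/(2\sigma^2)}$.
\item[(F3)] \cite[Theorem 4.4]{LT}. For fixed vectors $z_i$ in a normed space and scalars $|c_i|\le1$, we have $\Pr[\|\sum c_i\xi_iz_i\|>t]\le2\Pr[\|\sum\xi_iz_i\|>t]$.
\end{enumerate}

\begin{theorem}\label{thm.core}
In the setting above, let $W\subseteq V_1\times\dots\times V_q$ be a subspace of dimension $k\ge1$. In $O(\ell)$ rounds we can compute a random $h\in W$ such that $\|h\|_j\le1$ for all $j$ and, with probability at least $\ell^{-2}$,
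\[
\gain(h)\ge\frac{k^2}{\rho N\Psi}.
\]
\end{theorem}

\begin{proof}
Set
\[
\alpha=\sqrt{\frac{\ln\ell}{\ln(\ell\kappa)}},\qquad
w_j=(\kappa/\kappa_j)^\alpha\in[1,\kappa^\alpha],\qquad
\gamma=\kappa^{-\alpha}\ell^{-3}.
\]
The weights $w_j$ will prevent a direction aimed at a large factor from being stopped by a much smaller one.

\medskip\noindent\emph{Step 1 (an inner product on $W$).}
This step is a matrix version of the iteration of Cohen, Cousins, Lee and Yang \cite{CCLY}. For a related use of weights in semidefinite programming, see \cite{SZ}. Given positive definite $\rho_j\times\rho_j$ matrices $\Lambda_j$, define
\[
\langle g,h\rangle_\Lambda=\sum_jw_j^2\tr\big(H_j(g)\Lambda_jH_j(h)^T\big),\qquad
\Phi_j(\Lambda)=w_j^2\sum_uH_j(u)^TH_j(u),
\]
where $u$ runs over an orthonormal basis of $W$ for this inner product. Then $\sum_j\tr(\Lambda_j\Phi_j(\Lambda))=k$.

The map $\Lambda\mapsto\log(I+\Phi_j(\Lambda))$ is convex in the semidefinite order. To see this, fix a basis of $W$. Its Gram matrix $M$ is linear in $\Lambda$. We have $\Phi_j=\sum_aB_aM^{-1}B_a^T$, where the fixed matrix $B_a$ maps the coordinates of $h$ to the transposed $a$-th row of $w_jH_j(h)$. Hence
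\[
z^T(I+\Phi_j)^{-1}z=\min\Big\{\|z_0\|_2^2+\sum_ay_a^TMy_a:\ z_0+\sum_aB_ay_a=z\Big\}
\]
is concave in $\Lambda$. The claim follows because the logarithm is operator monotone and operator concave.

Start from $\Lambda_j^0=(k/N)I$ and make $T=\lceil\log_2(2N)\rceil$ updates
\begin{equation}\label{eq.update}
\log\Lambda_j^{t+1}=\log\Lambda_j^t+\log\frac{I+\Phi_j(\Lambda^t)}2.
\end{equation}
The Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives $\sum_j\tr\Lambda_j^{t+1}\le(\sum_j\tr\Lambda_j^t+k)/2$. Thus $\sum_j\tr\Lambda_j^t\le k$ for all $t$. Telescoping \eqref{eq.update} now gives
\[
\frac1T\sum_{t<T}\log\frac{I+\Phi_j(\Lambda^t)}2\preceq\frac{\ln N}{T}I\preceq(\ln2)I.
\]
Let $\Lambda$ be the average of $\Lambda^0,\dots,\Lambda^{T-1}$. By convexity, $\Phi_j(\Lambda)\preceq3I$ for all $j$. Consequently $\tau:=\sum_j\tr\Lambda_j$ lies in $[k/3,k]$. From now on, $W$ carries the inner product $\langle\cdot,\cdot\rangle_\Lambda$.

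For a unit vector $z\in\R^{\rho_j}$, let $C_{j,z}:W\to\R^{\kappa_j}$ be the map $h\mapsto H_j(h)z$. We have shown that $\|C_{j,z}\|_F\le\sqrt3/w_j$. For a linear map $X$ from a Euclidean space into $W$, put
\[
\sigma_j(X)=\max_{\|z\|_2=1}\|C_{j,z}X\|_F.
\]
This is a seminorm, and it satisfies
\begin{equation}\label{eq.sigma}
\sigma_j(X)\le\frac{\sqrt3}{w_j}\|X\|,\quad
\sigma_j(XY)\le\sigma_j(X)\|Y\|,\quad
\sigma_j([X_1\cdots X_s])^2\le\sum_i\sigma_j(X_i)^2.
\end{equation}
The matrices $H_j(h)$ are symmetric or have one column, so both variances in (F2) are bounded by $\sigma_j(X)^2$. For a vector $\xi$ of independent signs, we therefore have
\begin{equation}\label{eq.tail}
\Pr\big[\|X\xi\|_j>\sqrt{2\ell}\,\sigma_j(X)\big]\le2d_je^{-\ell}.
\end{equation}

\medskip\noindent\emph{Step 2 (random subspaces).}
Fix an orthonormal eigenbasis of each $\Lambda_j$. Draw a pair $(j,z)$, with $z$ in the basis for $\Lambda_j$, with probability equal to its eigenvalue divided by $\tau$. Let $C=w_jC_{j,z}$. The definition of the inner product gives $\E\,C^*C=I/\tau$. Hence
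\[
\E\,C^*C\preceq\frac3kI,\qquad\E\|C\|_F^2\ge1,\qquad\|C\|_F^2\le3.
\]
For $R\in\{2^{-1},2^0,\dots,2^T\}$, let $F_R$ be the span of the eigenvectors of $C^*C$ with eigenvalues in $(1/R,2/R]$. The eigenvalues outside these intervals are at most $1/(2N)$ each, so they sum to at most $1/2$. Thus $\sum_R(2/R)\,\E\dim F_R\ge1/2$.

There are at most $\ell/12$ values of $R$, so we can find and fix one with $\E\dim F_R\ge3R/\ell$. Write $F=F_R$. Since $P_F\preceq R\,C^*C$,
\begin{equation}\label{eq.F}
\E\dim F\ge\frac{3R}\ell,\qquad\dim F\le3R,\qquad\E P_F\preceq\frac{3R}kI.
\end{equation}
Draw independent copies $(j_i,C_i,F_i)$ for $i=1,\dots,s$, where
\[
s=\left\lceil\frac{\gamma^7k^2}{R\rho N}\right\rceil\le N.
\]

\medskip\noindent\emph{Step 3 (exact decoupling).}
Define
\begin{equation}\label{eq.nbr}
\Nb_i=\{j:\sigma_j(P_{F_i})>\gamma\},\qquad
W_i=\Big\{h\in W:\ h_j=0\text{ for all }j\in\bigcup_{i'\ne i}\Nb_{i'}\Big\}.
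\end{equation}
Bounding the maximum in $\sigma_j^2$ by a sum over an orthonormal basis of $\R^{\rho_j}$ gives
\begin{equation}\label{eq.p}
\E\,\frac{\sigma_j(P_{F_i})^2}{\gamma^2}\le p:=\frac{9R\rho}{\gamma^2k},
\qquad\text{and}\qquad(s-1)p\le\frac{9\gamma^5k}N.
\end{equation}
By Markov's inequality, $\Pr[j\in\Nb_i]\le p$. The expected codimension of $W_i$ in $W$ is therefore at most $9\gamma^5k$. Since $W_i$ is independent of $F_i$, \eqref{eq.F} yields the key estimate
\begin{equation}\label{eq.loo}
\E\|(I-P_{W_i})P_{F_i}\|_F^2=\E\tr\big((I-P_{W_i})P_{F_i}\big)\le27\gamma^5R.
\end{equation}

Restrict $I-P_{W_i}$ to $F_i$, and let $F_i'\subseteq F_i$ be spanned by its right singular vectors with singular value at most $\gamma^2$. By \eqref{eq.loo}, the expected loss of dimension is at most $27\gamma R\le R/\ell$. Call $i$ \emph{good} if $\dim F_i'\ge R/\ell$, and let $G$ be the set of good indices. As $\E\dim F_i'\ge2R/\ell$ and $\dim F_i'\le3R$,
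\begin{equation}\label{eq.good}
\Pr[i\in G]\ge\frac1{3\ell}.
\end{equation}
For $i\in G$, let the columns of $U_i$ be an orthonormal basis of $F_i'$, and put
\[
D_i=P_{W_i}U_i,\qquad E_i=U_i-D_i.
\]
Then $\|D_i\|\le1$ and $\|E_i\|\le\gamma^2$. Moreover, $\|C_iU_i\|_F^2\ge\dim F_i'/R\ge1/\ell$, and $C_i$ has rank at least $\dim F_i'$. It follows that
\begin{equation}\label{eq.own}
j_i\in\Nb_i,\qquad\kappa_{j_i}\ge\frac R\ell,\qquad
\|C_iD_i\|_F\ge\frac1{\sqrt\ell}-\sqrt3\gamma^2\ge\frac1{2\sqrt\ell}.
\end{equation}
Let $U$, $D$ and $E$ be the concatenations of the $U_i$, $D_i$ and $E_i$ over $i\in G$.

\medskip\noindent\emph{Step 4 (cancelling the errors).}
The errors $E_i$ are small, but they are dependent and may add up. We reserve most good indices for cancelling them. Put
\[
K=E^*E(E^*E+\gamma^2I)^{-1},
\]
viewed as a block matrix indexed by $G$. Then $0\preceq K\prec I$. Since $K\preceq E^*E/\gamma^2$, we also have $\|K_{ii}\|\le\gamma^2$. Place each $i\in G$ in a set $S$ independently with probability $1/16$, and define
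\begin{equation}\label{eq.Z}
Z=(I-K)_{GS}\,(I-K_{SS})^{-1}.
\end{equation}
The block rows of $Z$ indexed by $S$ form the identity.

We exclude two unlikely events. First, let $Q_i$ be the coordinate projection onto block $i$. Then $\|K_{SS}\|=\|\sum_{i\in S}K^{1/2}Q_iK^{1/2}\|$. The summands have order at most $N^2$ and norm at most $\gamma^2$, and the expected sum is $K/16$. By (F1), we have $\|K_{SS}\|\le1/2$ except with probability $N^2e^{-\ell}$.

Second, fix $j$. The variables $\min\{1,\sigma_j(P_{F_i})^2/\gamma^2\}$, for $i=1,\dots,s$, are independent. Their means sum to at most $1+(s-1)p\le2$. By (F1) and a union bound, their sum is at most $\ell$ for every $j$, except with probability $Ne^{-\ell}$.

Assume that neither exception occurs. We claim that
\begin{equation}\label{eq.quiet}
\sigma_j(DZ)\le\ell\gamma\qquad\text{for all }j\notin\bigcup_{i\in S}\Nb_i.
\end{equation}

\emph{Case 1: $j\in\Nb_i$ for some $i\notin S$.} For $i'\ne i$, the columns of $D_{i'}$ vanish on factor $j$. If $i\notin G$, there is nothing more to prove. Otherwise, $K_{iS}K_{Si}\preceq(K^2)_{ii}\preceq K_{ii}$. The $i$-th block row of $Z$ thus has norm at most $2\gamma$, and \eqref{eq.sigma} gives $\sigma_j(DZ)\le2\sqrt3\gamma$.

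\emph{Case 2: $j$ lies in no $\Nb_i$.} Then $\sigma_j(U)^2\le\ell\gamma^2$, and $\|Z\|\le2$. The singular values of $E(I-K)$ have the form $\lambda\gamma^2/(\lambda^2+\gamma^2)\le\gamma/2$, so $\|EZ\|\le\gamma$. Hence
\[
\sigma_j(DZ)\le\sigma_j(UZ)+\sigma_j(EZ)\le2\sqrt\ell\,\gamma+\sqrt3\gamma\le\ell\gamma.
\]

\medskip\noindent\emph{Step 5 (simultaneous ratio tests).}
For $i\in S$, draw independent sign vectors $\xi_i$ and set
\begin{equation}\label{eq.ratio}
v_i=D_i\xi_i,\qquad\nu_i=\max_{j\in\Nb_i}\|v_i\|_j,\qquad
t_i=\begin{cases}1/\nu_i&\text{if }\nu_i\ge1/(\ell w_{j_i}),\\0&\text{otherwise.}\end{cases}
\end{equation}
Our candidate is $h=DZy$, where $y=(t_i\xi_i)_{i\in S}$. We output it if $\|h\|_j\le1$ for all $j$, and output $0$ otherwise.

Suppose $i\in S$ and $j\in\Nb_i$. By \eqref{eq.nbr} and \eqref{eq.Z}, the component $h_j$ equals $t_i(v_i)_j$ exactly. Thus $\|h\|_j\le1$. If $t_i>0$, equality holds at an index $j(i)$ attaining $\nu_i$. These indices are distinct, because $(v_i)_{j(i)}\ne0$ implies $j(i)\notin\Nb_{i'}$ for all $i'\ne i$.

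Now take $j\notin\bigcup_{i\in S}\Nb_i$. Multiplying each vector $\xi_i$ by a fresh random sign changes neither its distribution nor $t_i$. Also $t_i\le\ell\kappa^\alpha$. Apply (F3) to these fresh signs, and then use \eqref{eq.tail} and \eqref{eq.quiet}. Except with probability $4d_je^{-\ell}$, we obtain
\[
\|h\|_j\le\ell\kappa^\alpha\cdot\sqrt{2\ell}\cdot\ell\gamma\le1.
\]

It remains to bound the gain. For any matrix $X$ and sign vector $\xi$, we have $\E\|X\xi\|_2^4\le3\|X\|_F^4$. By the Paley--Zygmund inequality and \eqref{eq.own}, $\|C_iv_i\|_2^2\ge1/(8\ell)$ with probability at least $1/12$. In that event, \eqref{eq.norms} gives
\[
\nu_i\ge\|v_i\|_{j_i}\ge\frac1{w_{j_i}\sqrt{32\ell}}\ge\frac1{\ell w_{j_i}},
\]
so $t_i>0$. Together with \eqref{eq.good}, this shows that the number $J$ of indices $i\in S$ with $t_i>0$ satisfies $\E J\ge s/(576\ell)\ge3s/\ell^2$. This estimate does not condition on the events of Step 4. As $J\le s$, we get $\Pr[J\ge s/\ell^2]\ge2\ell^{-2}$.

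By \eqref{eq.sigma} and \eqref{eq.tail}, we have $\|v_i\|_j\le\ell/w_j$ for all $i$ and $j$, except with probability $2N^2e^{-\ell}$. If $t_i>0$, this forces $w_{j(i)}\le\ell^2w_{j_i}$. Hence
\[
\kappa_{j(i)}\ge\ell^{-2/\alpha}\kappa_{j_i}\ge\ell^{-1-2/\alpha}R.
\]
All the exceptional events together have probability at most $8N^2e^{-\ell}\le\ell^{-2}/2$. So, with probability at least $\frac32\ell^{-2}$, the candidate is accepted and
\[
\gain(h)\ge sR\,\ell^{-3-2/\alpha}\ge\kappa^{-7\alpha}\ell^{-24-2/\alpha}\frac{k^2}{\rho N}\ge\frac{k^2}{\rho N\Psi}.
\]
The last inequality holds because each of $\kappa^\alpha$, $\ell$ and $\ell^{1/\alpha}$ is at most $\Psi^{1/33}$. Each of the five steps takes $O(\ell)$ rounds.
\end{proof}

We record the construction as a procedure.

\begin{algorithm}[H]
\caption{Simultaneous Representation Reduction (SRR)}
\begin{algorithmic}[1]
\STATE Compute the inner product on $W$ by averaging the iterates of \eqref{eq.update}.
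\STATE Choose $R$ satisfying \eqref{eq.F}, and draw $F_1,\dots,F_s$.
\STATE For all $i$ in parallel, compute $\Nb_i$, $W_i$ and $F_i'$. Form $D$ and $E$ from the good indices.
\STATE Draw $S$ and compute $Z$ by \eqref{eq.Z}.
\STATE Perform the ratio tests \eqref{eq.ratio} in parallel. Output $h=DZy$ if $\max_j\|h\|_j\le1$, and output $0$ otherwise or if $S$ is empty.
\end{algorithmic}
\end{algorithm}

We now specialize to symmetric cones, using standard facts from \cite[Chapters III--V]{FK}. Let $x\in\K$ have nonzero components $x_j$, of ranks $a_j$, in the simple factors of $V$. Then $V(x)$ is the product of the spaces $V_j=V(x_j)$. Each $V_j$ is a simple algebra of rank $a_j$ and dimension
\begin{equation}\label{eq.dim}
d_j=a_j+\beta_ja_j(a_j-1)/2,
\end{equation}
where $\beta_j\ge1$ depends only on the factor. Give $V_j$ the norm
\[
\|z\|_j=\min\{t\ge0:\ tx_j\pm z\in\K\}.
\]
This is the largest absolute eigenvalue of the image $\hat z$ of $z$ under the quadratic representation of $x_j^{-1/2}$ in $V_j$. We choose $H_j$ as follows.
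\begin{enumerate}
\item If $a_j\le3$, let $H_j(z)$ be the coordinate column of $\hat z$ in a basis that is orthonormal for the trace inner product. Here $\kappa_j=d_j$ and $\rho_j=1$.
\item If $a_j\ge4$, then $V_j$ is an algebra of real, complex or quaternionic Hermitian matrices, and $\beta_j\in\{1,2,4\}$. Let $H_j(z)$ be the real symmetric matrix representing $\hat z$. Here $\kappa_j=\rho_j=\beta_ja_j$.
\end{enumerate}
In both cases the assumptions of Theorem \ref{thm.core} hold, and
\begin{equation}\label{eq.sizes}
\rho_j\le4a_j,\qquad a_j^2/2\le d_j\le\kappa_ja_j.
\end{equation}

\begin{corollary}\label{cor.drop}
Let $h\in V(x)\cap\ker A$ satisfy $\max_j\|h\|_j\le1$. Then one of the two points $x^+=x\pm h$ satisfies $x^+\in\K$, $Ax^+=Ax$ and $N(x^+)\le N(x)-\gain(h)/6$. In particular, this holds for the output of SRR on a subspace of $V(x)\cap\ker A$.
\end{corollary}

\begin{proof}
Both points lie in $\K\cap V(x)$. If $\|h\|_j=1$, then one of $x_j\pm h_j$ has rank less than $a_j$. By \eqref{eq.dim}, the dimension of its face is smaller than $d_j$ by at least $1+\beta_j(a_j-1)\ge\kappa_j/3$. One of the two signs accounts for at least half of the gain.
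\end{proof}

\section{Limited Support Procedures}

The guarantee of SRR weakens as $\rho$ grows. However, a factor with large $\rho_j$ also has large $\kappa_j$, so lowering its rank once is already good progress. The scheme below therefore runs SRR on the small factors only, and shortens the step if it meets the boundary of a large factor first. Its first two steps reduce the size of the input. The second is the grouping device of \cite{LL,MJF}. Put
\[
\Theta=\min\{\sqrt m,\sqrt{r\,r_{\max}}\}.
\]

\begin{algorithm}[H]
\caption{Parallel Limited Support Scheme (PLS), with input $x\in\K$, $A$ and $\delta\in[0,1]$}
\begin{algorithmic}[1]
\STATE In every factor in parallel, split $x_j$ into rank-one terms and add them up along a balanced binary tree. After each addition, make classical pivots on the partial sum until its face has dimension at most $m$. Replace $x_j$ by the result.
\STATE While $x$ has more than $4m$ nonzero components, divide them evenly into $4m$ groups, with sums $y_1,\dots,y_{4m}$. Run step 3 with $\delta=1$ on the cone $\R^{4m}_+$, the map $c\mapsto\sum_gc_gAy_g$ and the all-ones vector. If its output is $c$, replace $x$ by $\sum_gc_gy_g$.
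\STATE While $N(x)>(1+\delta)m$, repeat the following.
\begin{enumerate}
\item[(a)] Let $k=N(x)-m$, and choose a $k$-dimensional subspace $W\subseteq V(x)\cap\ker A$. Let $\theta=k/\Theta$ if $\delta=0$, and $\theta=\infty$ otherwise. Call factor $j$ \emph{small} if $\kappa_j\le\theta$.
\item[(b)] If some nonzero $h\in W$ vanishes on all small factors, scale it so that $\max_j\|h\|_j=1$. Otherwise, run SRR on the projection of $W$ to the small factors, lift the output to $h\in W$, and divide $h$ by $\max\{1,\max_j\|h\|_j\}$.
\item[(c)] Replace $x$ by whichever of $x\pm h$ has the smaller value of $N$.
\end{enumerate}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.main}
For every symmetric cone $\K$, every $x\in\K$ and every linear $A:V\to\R^m$, PLS outputs $x^+\in\K$ with $Ax^+=Ax$ and $N(x^+)\le(1+\delta)m$. In the model of Section 1, its expected number of rounds is
\begin{enumerate}
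\item $\Theta\,m^{o(1)}\log n$ if $\delta=0$;
\item $r_{\max}\delta^{-1}m^{o(1)}\log n$ if $0<\delta\le1$.
\end{enumerate}
Here $m^{o(1)}$ stands for $\exp(O(\sqrt{\log m\log\log m}))$. It can be replaced by $(\log m)^{O(1)}$ if the simple factors have bounded dimension.
\end{theorem}

\begin{proof}
Every step preserves $Ax$ and membership in $\K$. We analyze step 3 first. Whenever it is called, the point has at most $4m$ nonzero components, each with $d_j\le m$. This remains true during the step, so $N(x)\le4m^2$ and $\kappa\le m$. In every call of SRR, we may therefore bound $\ell$ by $O(\log m)$ and $\Psi$ by the stated $m^{o(1)}$. If the factors have bounded dimension, then $\kappa=O(1)$ and $\Psi=\ell^{O(1)}$.

Let $N'$ be the total dimension of the small factors, and let $\rho'$ be the largest $\rho_j$ among them. If $h$ vanishes on the small factors, or is divided by a number greater than one, then $\|h\|_j=1$ for a factor with $\kappa_j>\theta$. Otherwise $h$ keeps the gain produced by SRR. By Theorem \ref{thm.core}, with probability at least $\ell^{-2}$,
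\begin{equation}\label{eq.gain}
\gain(h)\ge\min\left\{\theta,\ \frac{k^2}{\rho'N'\Psi}\right\}.
\end{equation}
The second term is omitted if there are no small factors.

Suppose $\delta=0$. We use \eqref{eq.sizes} to show that $\rho'N'\le12k\Theta$.
\begin{itemize}
\item If $\Theta=\sqrt{r\,r_{\max}}$, then $N'\le\theta r$ and $\rho'\le4r_{\max}$. Hence $\rho'N'\le4k\Theta$.
\item If $\Theta=\sqrt m$ and $N(x)\le2m$, then $\rho'\le\theta$ gives $\rho'N'\le2k\Theta$.
\item If $\Theta=\sqrt m$ and $N(x)>2m$, then $N'\le2k$ and $\rho'\le4\sqrt{2m}$. Hence $\rho'N'\le12k\Theta$.
\end{itemize}
By \eqref{eq.gain} and Corollary \ref{cor.drop}, an iteration lowers $k$ by at least the fraction $f=1/(72\Theta\Psi)$ with probability at least $\ell^{-2}$.

Suppose instead that $\delta>0$. Then $k/N'\ge\delta/2$ and $\rho'\le4r_{\max}$. The same conclusion holds with $f=\delta/(48r_{\max}\Psi)$.

In both cases $k$ never increases. Regard it as $0$ after termination. Its expectation after $t$ iterations is then at most $4m^2(1-f\ell^{-2})^t$. Since $k$ is an integer, the expected number of iterations is $O(f^{-1}\ell^2\log m)$. Each takes $O(\ell)$ rounds.

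In step 2, a pass that starts with at most $4m\cdot2^b$ nonzero components ends with at most $2m\cdot2^b$. There are thus $O(\log n)$ passes. By the analysis just given, each takes $(\log m)^{O(1)}$ expected rounds.

In step 1, each summand has a face of dimension at most $m$, and so has rank at most $\sqrt{2m}$. A sum of two such elements has rank $O(\min\{r_{\max},\sqrt m\})$, which bounds the number of pivots made on it. The tree has $O(\log n)$ levels. Since $\min\{r_{\max},\sqrt m\}\le\Theta$, this cost fits within both bounds.
\end{proof}

\subsection{Total Work for Factors of Bounded Dimension}

We next count scalar operations, with a spectral decomposition of bounded size counted as one operation. Let $\omega\ge2$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Kaltofen and Pan \cite{KP1,KP2} show that the inverse, or a basis of the kernel, of such a matrix can be computed by a randomized algorithm with $\tilde O(k^\omega)$ operations and polylogarithmic depth. The same then holds for the pseudoinverse of a symmetric matrix, since $M^\dagger=(M+P_{\ker M})^{-1}-P_{\ker M}$.

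\begin{proposition}
If the simple factors of $V$ have bounded dimension, PLS can be implemented with $\tilde O(nm+m^\omega)$ expected operations. Its expected depth is then $\tilde O(\sqrt m)$ for $\delta=0$ and $\tilde O(1/\delta)$ for $\delta>0$.
\end{proposition}

\begin{proof}
Apart from $O(\log n)$ calls of step 3, steps 1 and 2 use $\tilde O(nm)$ operations and polylogarithmic depth. In step 3 we have $N(x)=O(m)$. We compute a basis of $W$ once, with $\tilde O(m^\omega)$ operations. If an iteration lowers $N(x)$ by $b<k$, we impose the $b$ equations of the new face on $W$ and keep $k-b$ basis vectors. This takes $\tilde O(mk^{\omega-1})$ operations.

We claim that the rest of an iteration also takes $\tilde O(mk^{\omega-1})$ operations and polylogarithmic depth. Represent the inner product on $W$ by its Gram matrix. The matrices $\Lambda_j$, $\Phi_j$ and $CC^*$ have bounded order, each $F_i$ has bounded dimension, and $s\le k$. So, except for the projections onto the $W_i$, SRR needs only products of matrices with at most $O(m)$ rows and $O(k)$ columns or their transposes, inverses of order $O(k)$, and spectral decompositions of bounded size. The only parts of an $O(m)\times O(m)$ product that it needs are the diagonal blocks.

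For the projections, assume $s\ge2$, since $W_1=W$ otherwise. Let $Y$ have $s$ groups of columns, where group $i$ holds the vectors of $W$ that represent the coordinate functionals of the factors in $\Nb_i$. By \eqref{eq.p}, the expected number of columns is at most $18\gamma^5k$. If there are more than $k$, we output $0$. This happens with probability less than $\ell^{-2}/2$. The proof of Theorem \ref{thm.core} gave success probability $\frac32\ell^{-2}$, so its conclusion still holds.

Now $h\in W_i$ if and only if $Y^*h$ is supported on group $i$. This gives the orthogonal decomposition
\[
W_i=\ker Y^*\ \oplus\ \big\{(Y^\dagger)^*\zeta:\ \zeta\text{ supported on group }i,\ (I-Y^\dagger Y)_{ii}\zeta_i=0\big\}.
\]
Here we used that $I-Y^\dagger Y$ is positive semidefinite and that its kernel is the range of $Y^*$. Inner products in the second summand are given by the $i$-th diagonal block of $(Y^*Y)^\dagger$. After one pseudoinverse, each $P_{W_i}$ can therefore be applied to a basis of $F_i$ by solving systems of the size of group $i$. These sizes sum to at most $k$, so the total cost is $\tilde O(k^\omega)$. This proves the claim.

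Finally, halving $k$ takes $\tilde O(m/k)$ expected iterations. If all factors are small, this follows from \eqref{eq.gain}. Otherwise $k=O(\sqrt m)$, and it follows from the proof of Theorem \ref{thm.main}. Each halving thus costs $\tilde O(m^2k^{\omega-2})=\tilde O(m^\omega)$ expected operations. The depth bounds follow from Theorem \ref{thm.main}.
\end{proof}

\subsection{A Limited Support Basic Procedure}

We return to the question in \cite{Gutman}. Let $P$ be the orthogonal projection onto an $m$-dimensional subspace of $V$, for the trace inner product. For $x\in V$, let $\|x\|_F$ be the associated norm and $\|x\|$ the largest absolute eigenvalue. The basic procedure of \cite{PS} may stop at a nonzero $x\in\K$ if $Px\in\operatorname{int}\K$ or if $\|Px\|_F\le\|x\|/(4r)$. Their perceptron scheme reaches such a point in $O(r^4)$ iterations. Let $\bar r=m+1$ in general, and $\bar r=\lfloor\sqrt{2(m+1)}\rfloor$ if $V$ is simple.

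\begin{proposition}
The stopping condition can be met with at most $16r^2\bar r^2$ perceptron iterations and one call of PLS with $m+1$ equations.
\end{proposition}

\begin{proof}
The iteration is that of \cite{PS}. Start from a primitive idempotent $x_1$. If $Px_t\notin\operatorname{int}\K$, choose a primitive idempotent $c$ with $\langle c,Px_t\rangle\le0$, and put $x_{t+1}=(tx_t+c)/(t+1)$. By induction, $\tr x_t=1$ and $\|tPx_t\|_F^2\le t$.

At $t=16r^2\bar r^2$, apply PLS with $\delta=0$ to $x_t$ and the map $x\mapsto(Px,\tr x)$. By \eqref{eq.dim}, the output $x^+$ has rank at most $\bar r$. Its trace is one, so $\|x^+\|\ge1/\bar r$. Hence $\|Px^+\|_F\le1/(4r\bar r)\le\|x^+\|/(4r)$.
\end{proof}

\section{Extensions}

Theorem \ref{thm.core} does not use the Jordan structure. By John's theorem, every norm in dimension at most four satisfies \eqref{eq.norms} with $\rho_j=1$. The theorem therefore also applies to products of three-dimensional exponential or power cones, provided that the local norms and the maps $H_j$ can be computed.

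We have not shown that the exponent $1/2$ is best possible. For a single semidefinite factor, Theorem \ref{thm.main} does not improve on classical pivots arranged in a binary tree. A smaller exponent for all symmetric cones would thus require a way to lower the rank of one matrix by many units at once, exactly.

Our output meets the dimension bound in \eqref{eq.main}, but in degenerate cases it need not be an extreme point of the feasible set. Our bounds also concern real arithmetic only, and we make no claim about bit complexity.

\end{document}
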